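\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\title{Cooperative Localization of Heterogeneous Swarms in an Unbounded Workspace: Tight Bounds under Exact Odometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how accurately a swarm with range and bearing sensors can localize itself far from where it was calibrated. Ze et al.\ showed that a weakly connected measurement graph suffices without noise, and bounded the effect of noise in a bounded workspace. We keep their model of exact odometry and yaw-only frame rotations, and assume a small noise bound $\eps$, a calibration accurate to $O(\eps)$, and delay-free communication. Over all motions with bounded link lengths and a sufficiently small fixed clearance, the minimax error in a workspace of radius $\Lambda$ is either $\Theta(\eps)$ or $\Theta(\min\{\eps\Lambda,1\})$. The first case holds exactly when every cut contains a range path and a bearing path between the same two robots. This condition is coNP-complete to test, and it fails even for complete graphs with one sensor type. When the followers are controlled and a slower anchor travels to infinity, a shortest-path equation gives the optimal steady-state formation error, up to factors independent of the swarm size. For a straight chain of $N$ range links, this error is $\Theta(\sqrt{N\eps})$.
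\end{abstract}

\section{Introduction}
In cooperative localization (CL), the robots of a swarm use odometry and relative measurements to find their poses with respect to an anchor robot. Ze et al.~\cite{ze} solve this problem for an arbitrary mixture of range, bearing and position sensors. During a finite collection stage, each neighboring pair identifies the constant transformation between its odometry frames. These relative localization (RL) results are then composed across the network, so the measurement graph only has to be weakly connected.

Noise leaves a small error in each estimated yaw, and travel turns it into a growing position error. For this reason, the noise analysis in \cite[Appendix~C]{ze} is confined to a bounded workspace. The sensors keep working during the trip, however, and a longer baseline should reveal the yaw more precisely. It is therefore unclear whether the restriction belongs to one estimator or to the problem itself.

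Existing results do not settle this point. Rigidity-based methods \cite{aspnes,zhao} require the instantaneous measurements to fix the shape of the swarm. Methods based on persistent excitation \cite{nguyen,tang,bouazza} allow sparse graphs, but rely on continual relative motion. Observability studies list degenerate motions for noise-free data, including straight-line flips for ranges \cite{cornejo} and collinear formations for bearings \cite{de}. Such exact ambiguities are removed by one successful collection stage. Closer to our question, Bagla \cite{bagla} bounds the yaw error of a single range-and-bearing relay in terms of the noise divided by the baseline. Barooah and Hespanha \cite{barooah} give optimal error laws on graphs for linear relative measurements in a common frame. We know of no earlier characterization of the measurement graphs that preserve their accuracy over an unbounded trip.

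We give such a characterization under exact odometry, delay-free communication, a small noise bound $\eps$, and a collection stage accurate to $O(\eps)$. Call a cut \emph{locked} if it contains \textbf{both a range path and a bearing path between the same two robots}. Consider all motions with bounded link lengths and a small fixed clearance. If every cut is locked, the error can be kept at $O(\eps)$ forever. Otherwise, every estimator has worst-case error of order at least $\min\{\eps\Lambda,1\}$ in a workspace of radius $\Lambda$. On such graphs, the growth noted in \cite{ze} cannot be avoided, and all readings taken after the collection stage improve the worst case by at most a constant factor. Deciding which case applies is coNP-complete.

We then let a controller choose the motion of the followers, as in the formation task of \cite{ze}. When a slower anchor travels to infinity, we determine the best steady-state formation error for every weakly connected graph, up to factors independent of the number of robots. We also show that one bounded maneuver per doubling of the anchor's distance restores $O(\eps)$ localization. For formations with a blind direction, this logarithmic number of maneuvers is necessary if link lengths and clearance stay within fixed bounds.

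\textbf{Notations:}
The Euclidean norm is $|\cdot|$, and $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis, with $\mathbf e_3$ vertical. Angles are compared modulo $2\pi$. Let $R(\varphi)$ be the rotation about $\mathbf e_3$ by $\varphi$, and let $Jy=\mathbf e_3\times y$. Thus $|Jy|$ is the horizontal length of $y$, and
\begin{equation}\label{chord}
(R(\varphi)-I)y=2\sin(\varphi/2)\,R(\varphi/2)Jy .
\end{equation}

\section{Preliminaries and problem formulation}
\subsection{Robot model}
The robots are $0,\dots,N$, with $N\ge1$, and robot $0$ is the anchor. Robot $i$ knows its displacement $z_i(t)$ in its own odometry frame exactly, with $z_i(0)=0$ and $|\dot z_i|\le v$. Its position in the anchor's odometry frame is
\begin{equation}\label{model}
x_i(t)=x_i(0)+R(\theta_i)z_i(t).
\end{equation}
Here $x_0(0)=0$ and $\theta_0=0$, while the other initial poses are unknown. Each robot also knows its own change of yaw, so its readings can be expressed in its odometry frame. In that frame, the position of $i$ relative to $j$ is
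\begin{equation}\label{relative}
p_{ij}=R(-\theta_i)(x_i-x_j)=q_{ij}+z_i-R(\theta_{ij})z_j ,
\end{equation}
where $q_{ij}=p_{ij}(0)$ and $\theta_{ij}=\theta_j-\theta_i$. The horizontal distance of the anchor from its starting point is $L(t)=|Jx_0(t)|$.

\subsection{Measurement and communication topologies}
The measurement topology is a directed multigraph $\G$ with one edge for each measured quantity. An edge $e=(i,j)$ is a \emph{range edge}, with $f_e(p)=|p|$, or a \emph{bearing edge}, with $f_e(p)=p/|p|$. At every multiple $t$ of the sampling period $\Delta t$, it gives a reading $m_e(t)$ with
\begin{equation}\label{noise}
|m_e(t)-f_e(p_{ij}(t))|\le\eps .
\end{equation}
Two robots joined by edges of both types form a \emph{full pair}. We model a relative position sensor as a full pair. For link lengths in a fixed positive interval, this only changes the noise bound by a constant factor. Paths, trees and cuts ignore edge directions.

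\begin{assumption}\label{a1}
The graph $\G$ is weakly connected. Messages are relayed along its edges in both directions without delay.
\end{assumption}

\begin{assumption}\label{a2}
The collection stage ends at time $T_0$. It supplies, for every edge $e=(i,j)$, pairwise estimates with $|\hat q_e-q_{ij}|\le C_0\eps$ and $|\hat\theta_e-\theta_{ij}|\le C_0\eps$, where $C_0\ge1$.
\end{assumption}

Both assumptions are in force throughout. The second is a quantitative version of the full-rank condition in \cite{ze}. If the data matrices there are uniformly nonsingular, an $O(\eps)$ perturbation of the regression data moves the least-squares solution by $O(\eps)$.

For $0<d<1$, let $\X_d$ be the set of configurations $x=(x_0,\dots,x_N)$ with $|x_i-x_j|>d$ for all $i\ne j$ and $|x_i-x_j|<1/d$ on all edges. This set is open, and its configurations have diameter below $N/d$.

\subsection{Objective of CL}
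A \emph{scenario} consists of initial poses, motions, readings and pairwise estimates that satisfy \eqref{model}--\eqref{noise} and Assumption~\ref{a2}. An estimator is any causal function of all odometry, readings and pairwise estimates. Its error at time $t$ is
\begin{equation}\label{loss}
\max_i\big(|\hat x_i(t)-x_i(t)|+|\hat\theta_i(t)-\theta_i|\big).
\end{equation}
On $\X_d$, this is equivalent up to constants to the body-frame pose error of \cite{ze}. Let $E^*(\eps,\Lambda)$ be the infimum, over estimators, of the supremum of \eqref{loss} over $t\ge T_0$ and over the scenarios with $x(t)\in\X_d$ and $L(t)\le\Lambda$ at all times. Since the diameter is bounded, $E^*$ is finite. The question is whether it tends to zero with $\eps$, uniformly in $\Lambda$.

The constants $C$, $K$ and $M$ below depend only on $d$ and $C_0$. The letter $B$ denotes large constants that may change from line to line. They may also depend on $\G$ and on the speed and timing parameters, but never on $\eps$ or $\Lambda$.

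Define the \emph{sensitivity} of an edge with link vector $p$ to a unit direction $n$ by
\[
\sigma_e(p,n)=\begin{cases}|p^Tn|,& e\text{ a range edge},\\ |p\times n|,& e\text{ a bearing edge}.\end{cases}
\]
It is a seminorm in $p$, bounded by $|p|$, and it is $|p|$-Lipschitz in $n$. The edge is \emph{blind} to $n$ if $\sigma_e(p,n)=0$.

\begin{lemma}\label{sensor}
There is $C\ge1$ with the following property. Let $d/2\le|p|\le2/d$, $|n|=1$, $|s|\le d/4$ and $|u|\le d/8$. Then $\Gamma=|f_e(p+sn+u)-f_e(p)|$ and $\sigma=\sigma_e(p,n)$ satisfy
\[
\frac{|s|\sigma}{C}-C(s^2+|u|)\le\Gamma\le C(|s|\sigma+s^2+|u|).
\]
\end{lemma}
\begin{proof}
Since $|p+sn|\ge d/4$, removing $u$ changes $\Gamma$ by at most $8|u|/d$. So let $u=0$. For a range edge,
\[
\Gamma=\frac{|2s\,p^Tn+s^2|}{|p+sn|+|p|}.
\]
For a bearing edge, the angle $\alpha$ between $p$ and $p+sn$ is acute. Hence $\sin\alpha\le\Gamma\le\sqrt2\sin\alpha$, where
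\[
\sin\alpha=\frac{|s|\,|p\times n|}{|p|\,|p+sn|}.
\]
Both denominators lie between positive constants that depend only on $d$.
\end{proof}

A common rotation of all vectors changes neither $\Gamma$ nor $\sigma$. We may therefore apply the lemma in the anchor's frame.

\section{Relative localization}
Far from the start, a small yaw error displaces any robot in nearly the same direction $n=Jx_0/L$. This section shows that one reading from an edge sensitive to $n$ corrects the relative yaw on that edge.

\subsection{Yaw update from one reading}
Suppose that yaw estimates $\hat\theta_i$ and $\hat\theta_j$ are available. Given a distance scale $\ell\ge1$ and a tolerance $b>0$, the edge $e=(i,j)$ chooses $\hat\theta_e^+$ to minimize
\begin{equation}\label{update}
\big|f_e\big(\hat q_e+z_i(t)-R(\theta)z_j(t)\big)-m_e(t)\big|
\end{equation}
over the interval $|\theta-(\hat\theta_j-\hat\theta_i)|\le2b/\ell$.

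\begin{lemma}\label{step}
There are $K\ge1$ and $M\ge48$ with the following property. Let $C_0\eps\le d/8$, let $n$ be a horizontal unit vector, and put $p=x_i(t)-x_j(t)$ and $y=x_j(t)-x_j(0)$. Suppose that
\begin{enumerate}
\item $|\hat\theta_i-\theta_i|\le b/\ell$ and $|\hat\theta_j-\theta_j|\le b/\ell$;
\item $d/2\le|p|\le2/d$ and $|Jy-\ell n|\le b\ell$;
\item $\sigma:=\sigma_e(p,n)\ge Mb$.
\end{enumerate}
Then $|\hat\theta_e^+-\theta_{ij}|\le K\eps/(\ell\sigma)$.
\end{lemma}
\begin{proof}
Take $M=\max\{48/d^2,\,16/d+12C^2\}$. Since $\sigma\le2/d$, we have $b\le d/24$. The search interval contains $\theta_{ij}$. For any $\theta$ in it, $\varphi=\theta-\theta_{ij}$ satisfies $|\varphi|\le4b/\ell$.

By \eqref{chord} and \eqref{relative}, the argument of $f_e$ in \eqref{update}, rotated by $R(\theta_i)$, equals $p+sn'+u$, where $|u|\le C_0\eps$ and
\[
s=-2\sin(\varphi/2)|Jy|,\qquad n'=R(\varphi/2)\frac{Jy}{|Jy|}.
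\]
The second hypothesis gives $\ell/2\le|Jy|\le3\ell/2$, and therefore
\[
\ell|\varphi|/4\le|s|\le6b,\qquad |n'-n|\le|\varphi|/2+2b\le4b .
\]
In particular, $\sigma_e(p,n')\ge\sigma-8b/d$.

By Lemma~\ref{sensor}, the residual \eqref{update} at $\varphi=0$ is at most $(1+CC_0)\eps$. So the minimizer has $\Gamma\le(2+CC_0)\eps$. The same lemma also gives
\begin{align*}
\Gamma&\ge|s|\Big(\frac{\sigma-8b/d}{C}-6Cb\Big)-CC_0\eps\\
&\ge\frac{|s|\sigma}{2C}-CC_0\eps .
\end{align*}
The claim follows with $K=16C(1+CC_0)$.
\end{proof}

\subsection{Composition of the pairwise estimates}
Relative yaw estimates on a spanning tree determine all $\hat\theta_i$ by signed summation from $\hat\theta_0=0$. Write $\beta=\max_i|\hat\theta_i-\theta_i|$. At time $T_0$ we use the estimates of Assumption~\ref{a2}, so initially $\beta\le NC_0\eps$.

To reconstruct positions, fix a breadth-first tree rooted at the anchor, and let $H$ be its depth. Set $\hat x_0(0)=0$ and $\hat x_i(0)-\hat x_j(0)=R(\hat\theta_i)\hat q_e$ on its edges $e=(i,j)$. Then put
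\[
\hat x_i(t)=\hat x_i(0)+R(\hat\theta_i)z_i(t).
\]
These quantities are recomputed whenever the yaw estimates change. If $x(0)\in\X_d$, each tree edge contributes an error of at most $C_0\eps+\beta/d$. Hence
\begin{equation}\label{position}
|\hat x_i(t)-x_i(t)|\le C_0H\eps+\beta\big(N/d+|Jz_i(t)|\big).
\end{equation}

\section{Cooperative localization}
This section identifies the graphs in which the sensitive edges always contain a spanning tree. It then shows that no other graph admits a uniformly accurate estimator.

\subsection{Locked cuts}
For a nonempty set $S\subseteq\{1,\dots,N\}$, the cut $\partial S$ is the set of edges with exactly one endpoint in $S$.

\begin{definition}
The cut $\partial S$ is \emph{locked} if two distinct robots are joined both by a path of range edges of $\partial S$ and by a path of bearing edges of $\partial S$. The graph $\G$ is locked if all its cuts are locked.
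\end{definition}

\begin{lemma}\label{grid}
Let $d<1/(2N)$. A cut is not locked if and only if all its edges are blind to one horizontal direction in some configuration of distinct points. In that case, the direction can be taken to be $\mathbf e_2$, and the configuration can be taken in $\X_d$.
\end{lemma}
\begin{proof}
Suppose all edges of the cut are blind to $n$. A range path between $i$ and $j$ gives $x_i-x_j\perp n$, and a bearing path gives $x_i-x_j\parallel n$. If both exist, then $x_i=x_j$. So the cut is not locked.

Conversely, suppose $\partial S$ is not locked. Number the connected components formed by its range edges, including isolated robots, by distinct integers in $\{0,\dots,N\}$. Let $r_i$ be the number of the component of $i$. Define $c_i$ in the same way from the bearing edges, and put $\xi_i=(c_i,r_i,0)$. These points are distinct because the cut is not locked. Their distances lie in $[1,\sqrt2N]$, so $\xi\in\X_d$. The range edges of the cut are orthogonal to $\mathbf e_2$, and its bearing edges are parallel to $\mathbf e_2$.
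\end{proof}

\begin{remark}
The placement of a two-colored graph on a grid is due to Grasegger, Legersk\'y and Schicho \cite{gls}, who used it to build flexible bar frameworks. The path condition is the one that defines cartesian NAC-colorings \cite{gl}. In those works, the coloring is sought. Here the sensors prescribe it, and the cut is sought.
\end{remark}

\subsection{Minimax error analysis}
\begin{theorem}\label{main}
Let $d<1/(2N)$. There are $B$ and $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $1\le\Lambda\le\infty$. If $\G$ is locked, then
\[
\eps/B\le E^*(\eps,\Lambda)\le B\eps .
\]
If $\G$ is not locked, then
\[
\min\{\eps\Lambda,1\}/B\le E^*(\eps,\Lambda)\le B\min\{\eps\Lambda,1\}.
\]
The lower bounds persist when the odometry on $[0,T_0]$ is fixed to be that of any given collision-free motion, provided that $d$ is small enough and $\Lambda\ge1+vT_0$. The constants then depend on that motion.
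\end{theorem}

\begin{proof}
\emph{1) Upper bound for every graph.}
In all scenarios considered, $|Jz_i|\le L+2N/d$. Without updates, \eqref{position} therefore gives error at most $B\eps\Lambda$. The estimate $\hat x_i=x_0$ has error at most $N/d+\pi$.

\emph{2) Upper bound for locked graphs.}
Define
\[
\gamma=\min_{x,\,n,\,S}\ \max_{e=(i,j)\in\partial S}\sigma_e(x_i-x_j,n).
\]
Here $x$ ranges over the closure of $\X_d$ with $x_0=0$, and $n$ over the horizontal unit vectors. Lemma~\ref{grid} and compactness give $\gamma>0$. Put $b=\gamma/(4M)<1$ and $\ell_k=2^k\ell_0$, where
\[
\ell_0>\max\{vT_0,\ (v\Delta t+2N/d)/b\}.
\]
Let $\tau_k$ be the first sampling instant with $L\ge\ell_k$, or $\infty$ if there is none. Then $L(t)<\ell_k+v\Delta t<2\ell_k$ for $t\le\tau_k$.

At time $\tau_k$, set $n=Jx_0/L$. The estimator selects a spanning tree among the edges with $\sigma_e(\hat x_i-\hat x_j,n)\ge\gamma/2$. It applies \eqref{update} on this tree with $\ell=\ell_k$ and recomputes the yaws.

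We show by induction that the tree exists and that, between updates $k-1$ and $k$,
\begin{equation}\label{inv1}
\beta\le A\eps/\ell_k,\qquad A=\max\{NC_0\ell_0,\,8NK/\gamma\}.
\end{equation}
This holds before update $0$. By \eqref{position}, it implies that the error is at most $B\eps$ until update $k$, with $B$ independent of $k$. For small $\eps$, we have $A\eps\le b$, and the estimated sensitivities are within $\gamma/4$ of the true ones.

Every cut contains an edge of true sensitivity at least $\gamma$, so the tree exists. Its edges have true sensitivity at least $\gamma/4=Mb$. Moreover,
\[
|J(x_j(\tau_k)-x_j(0))-\ell_kn|\le v\Delta t+2N/d\le b\ell_k .
\]
Lemma~\ref{step} thus applies to every tree edge. After the update, $\beta\le4NK\eps/(\gamma\ell_k)\le A\eps/\ell_{k+1}$, which completes the induction.

\emph{3) Lower bound for graphs that are not locked.}
Since $E^*$ is nondecreasing in $\Lambda$, we may assume $\Lambda<\infty$. Take $S$ and $\xi$ from Lemma~\ref{grid}, translated so that $\xi_0=0$.

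Choose a reference motion $y(t)$ in $\X_d$ that is at $\xi$ at some time $T'\ge T_0$. For the first claim, it can simply rest at $\xi$. For the last claim, it follows the given motion and then moves to $\xi$, with the anchor returning along a segment. This is possible for small $d$, because the configurations of distinct points in $\mathbb R^3$ form a path-connected set. After $T'$, let $y_i=\xi_i+\lambda\mathbf e_1$, where $\lambda$ grows at speed $v$ from $0$ to $\Lambda$ and then stops.

For a small constant $\kappa>0$, let $\delta=\kappa\min\{\eps,1/\Lambda\}$. Define two motions with the same odometry as $y$ by
\begin{equation}\label{pair}
x_i^\pm=R(\pm\delta)y_i,\qquad\theta_i^\pm=\theta_i\pm\delta\qquad(i\in S).
\end{equation}
The other robots are unchanged. Since $|x_i^\pm-y_i|\le B\kappa$, both motions stay in $\X_d$ if $\kappa$ is small.

Edges outside $\partial S$ have identical exact readings in the two motions. For $e=(i,j)\in\partial S$, equation \eqref{relative} gives
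\[
R(\theta_i)p_{ij}^\pm=y_i-R(\pm\delta')y_j,
\]
where $\delta'=\delta$ if $j\in S$ and $\delta'=-\delta$ otherwise. Up to time $T'$, these two vectors differ by at most $B\delta$. Afterwards, put $p=\xi_i-\xi_j$ and $s=\delta'\lambda$. Since $|s|\le\kappa$,
\[
R(\theta_i)p_{ij}^\pm=p\mp s\mathbf e_2+u^\pm,\qquad|u^\pm|\le B\delta .
\]
For $\kappa\le d/4$, we have the exact identity
\begin{equation}\label{even}
f_e(p+s\mathbf e_2)=f_e(p-s\mathbf e_2).
\end{equation}
It holds for a range edge because $p\perp\mathbf e_2$. It holds for a bearing edge because $p\parallel\mathbf e_2$ and $|s|<|p|$.

Consequently, the exact readings of the two motions differ by at most $B\delta$ at all times. So do their parameters $q_{ij}$ and $\theta_{ij}$. For small $\kappa$, the exact data of one motion are therefore admissible data for the other, and an estimator gives the same output for both.

At $\lambda=\Lambda$, the two yaws of a robot in $S$ differ by $2\delta$. Its two positions differ by at least $\delta\max\{\Lambda-N/d,0\}$. In one of the two scenarios, the error is thus at least $\delta\Lambda/B$, as required.

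\emph{4) Lower bound for every graph.}
Use \eqref{pair} with any $S$, with $\delta=\kappa\eps$, and with a reference motion that stops at $T_0$. The data again differ by at most $B\delta$, while the yaws differ by $2\delta$.
\end{proof}

\begin{remark}
The estimator in part~2 uses only $N$ readings per doubling of the distance. As in \cite{ze}, each robot takes its yaw from a single neighbor, but the choice of neighbor depends on the direction of travel. Doubling the baseline is a familiar device in phase estimation. For range edges, \eqref{even} is the classical way of turning an infinitesimal flex into two equivalent frameworks; see \cite{cw}. The Appendix shows that the obstruction also occurs with Gaussian noise.
\end{remark}

\subsection{Structure of locked graphs}
In a locked graph, every cut contains edges of both types. Hence the range edges and the bearing edges must each connect the swarm. In particular, for a complete range-only or bearing-only graph, $E^*(\eps,\infty)$ does not tend to zero with $\eps$. The cut around a single robot shows further that every robot must belong to a full pair.

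A spanning tree of full pairs is sufficient, but it is not necessary. Arrange an even number of robots in a sequence of disjoint full pairs $\{i_k,i_k'\}$. Join both $i_k$ and $i_k'$ to $i_{k+1}$ by range edges and to $i_{k+1}'$ by bearing edges. A cut that splits a pair is locked. Any other cut separates two consecutive pairs, and so contains paths of both types between some $i_k$ and $i_k'$. This graph is locked with $(N+1)/2$ full pairs, the least possible number.

\begin{theorem}
Deciding whether a weakly connected graph is locked is coNP-complete, even if each robot has at most four neighbors.
\end{theorem}
\begin{proof}
A cut that is not locked can be verified by computing connected components, so the problem is in coNP.

A \emph{matching cut} of a graph $Q$ is a partition of its vertices into two nonempty sets such that no two crossing edges share a vertex. Deciding whether one exists is NP-complete \cite{chvatal}. We may assume that $Q$ is connected and has at least three vertices.

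Create a group of robots $V_u$ for each vertex $u$ of $Q$ as follows. For every two distinct edges $uw$ and $uw'$ of $Q$, add four new robots $i,i'\in V_u$, $j\in V_w$ and $j'\in V_{w'}$. Join $i$ and $i'$ to $j$ by range edges, and to $j'$ by bearing edges. Finally, connect each group by a path of full pairs, and choose any robot as the anchor. The resulting graph is connected, and each robot has at most four neighbors.

Every cut that splits a group is locked. The remaining cuts correspond to the cuts of $Q$, and their edges lie in the vertex-disjoint four-cycles just constructed. Such a cycle contributes edges of both types exactly when $uw$ and $uw'$ both cross. In that case, it joins $i$ and $i'$ by paths of both types. Thus some cut is not locked if and only if $Q$ has a matching cut.
\end{proof}

\section{Application in formation control}
Theorem~\ref{main} concerns the worst motion. A controller can avoid blind configurations, but only by leaving the desired formation. This is the conflict between probing and regulation known from dual control \cite{feldbaum}. We now determine its cost.

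\subsection{Optimal steady-state error}
Fix desired offsets $\rho\in\X_d$, with $\rho_0=0$. The motion on $[0,T_0]$ is arbitrary in $\X_d$. Afterwards, the anchor follows an arbitrary path with speed at most $v_0$, where $0<v_0<v$, and with $L(t)\to\infty$. A deterministic causal controller sets the followers' velocities $\dot z_i$, subject to $|\dot z_i|\le v$. It has access to all odometry, readings and pairwise estimates, and to the anchor's velocity. Define
\begin{align*}
F(t)&=\max_i|x_i(t)-x_0(t)-\rho_i|,\\
F^*&=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\ \limsup_{t\to\infty}F(t).
\end{align*}
A scenario in which two robots coincide at some time is assigned the value $\infty$.

For $e=(i,j)$ and a horizontal unit vector $n$, write $\sigma_e(n)=\sigma_e(\rho_i-\rho_j,n)$. For $a>0$, set
\begin{equation}\label{weights}
w_e(n,a)=\frac{\eps}{\sigma_e(n)+a},\quad
W(a)=\max_{n,\,i}\min_{P}\sum_{e\in P}w_e(n,a),
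\end{equation}
where $P$ ranges over the paths from $0$ to $i$. Informally, $W(a)$ is the localization error left by probing with amplitude $a$.

The function $W$ is continuous and decreasing, and
\[
\frac{H\eps}{1/d+a}\le W(a)\le\frac{N\eps}{a}.
\]
Hence the equation $W(a)=a$ has a unique solution $a^*$. For small $\eps$, it satisfies
\begin{equation}\label{range}
dH\eps/2\le a^*\le\sqrt{N\eps}.
\end{equation}

\begin{theorem}\label{formation}
There is a constant $C_1$, depending only on $d$ and $C_0$, such that
\[
a^*/C_1\le F^*\le C_1a^*
\]
for all sufficiently small $\eps$. The threshold on $\eps$ may depend on $\G$ and on the model parameters, but not on $\rho\in\X_d$.
\end{theorem}

\begin{proof}
Write $a=a^*$.

\emph{1) Controller design.}
Express the estimated positions as $\hat x_i=x_0+\rho_i+o_i$. Between updates, follower $i$ can move its offset $o_i$ exactly, at any speed up to $v-v_0$.

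The controller first brings all offsets to zero. The configurations of distinct points form a connected open set, and the closure of $\X_d$ is compact modulo translations. So this start-up can be done in time at most $B$, with estimated clearance at least $1/B$. By \eqref{position}, it causes no collision if $\eps$ is small.

Define
\begin{gather*}
t_m=\frac{2}{v-v_0}+\Delta t,\qquad D=\frac{2N}{d}+1+v(\Delta t+t_m),\\
A=\max\{8K,\,2C_0/d\},\qquad b_k=Aa+D/\ell_k .
\end{gather*}
As before, $\ell_k=2^k\ell_0$, and $\tau_k$ is the first sampling instant with $L\ge\ell_k$. Choose $\ell_0\ge56MD/d$ so large that the start-up ends before $\tau_0$. For small $\eps$, we then have
\begin{equation}\label{small}
7Mb_0\le d/4,\qquad NC_0\eps\le b_0/\ell_0 .
\end{equation}

At time $\tau_k$, let $n=Jx_0/L$ and $\mu=4Mb_k$. The swarm performs the following maneuver.
\begin{enumerate}
\item Build a shortest-path tree from the anchor for the weights $w_e(n,a)$, and store the current readings on it.
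\item Move the offsets of the robots at odd depth to $o=\mu(n+\mathbf e_3)$, and store the next readings.
\item On each tree edge, select the stored reading whose estimated link vector has the larger sensitivity to $n$. Apply \eqref{update} with $\ell=\ell_k$ and $b=b_k$, and recompute the estimates.
\item Return all offsets to zero along straight lines.
\end{enumerate}

\emph{2) Upper bound.}
We show by induction that $\beta\le b_k/\ell_k$ between updates $k-1$ and $k$, and that the offsets during maneuver $k$ have norm at most $6Mb_k<1$. Such a maneuver lasts at most $t_m$, so it ends before $\tau_{k+1}$. The initial yaw bound is \eqref{small}.

From the end of the start-up until update $k$, we have $L\le\ell_k+v(\Delta t+t_m)$. Also, $|Jz_i|=|J(\hat x_i(t)-\hat x_i(0))|$ and $|\hat x_i(0)|\le2N/d$. Therefore $N/d+|Jz_i|\le\ell_k+2D\le2\ell_k$. Between updates $k-1$ and $k$, \eqref{position} and \eqref{range} now give
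\begin{equation}\label{three}
|\hat x_i-x_i|\le C_0H\eps+2b_k\le3b_k .
\end{equation}
By \eqref{small}, the link lengths at both stored readings lie in $[d/2,2/d]$. At those instants, we also have $|J(x_j(t)-x_j(0))-\ell_kn|\le D\le b_k\ell_k$.

The two estimated link vectors of a tree edge are $\rho_i-\rho_j$ and $\rho_i-\rho_j\pm o$. For either sensor type, $\sigma_e(o,n)=\mu$. The larger estimated sensitivity is thus at least
\[
\max\{\sigma_e(n),\,\mu-\sigma_e(n)\}\ge(\sigma_e(n)+\mu)/3 .
\]
By \eqref{three}, the true sensitivity is smaller by at most $6b_k\le\mu/12$. It is therefore at least $(\sigma_e(n)+\mu)/4\ge Mb_k$.

Since $\mu\ge a$, Lemma~\ref{step} bounds the new yaw error on $e$ by $4Kw_e(n,a)/\ell_k$. Summation along the tree gives
\begin{equation}\label{inv2}
\beta\le\frac{4KW(a)}{\ell_k}\le\frac{8Ka}{\ell_{k+1}}\le\frac{b_{k+1}}{\ell_{k+1}} .
\end{equation}
The new position estimates also satisfy \eqref{three}, so the offsets jump by at most $6b_k$. Their norms remain at most $\sqrt2\mu+6b_k\le6Mb_k$. This completes the induction.

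It follows that $F\le7Mb_k\le d/4$ on $[\tau_k,\tau_{k+1}]$, and that $F\le3b_0$ between the start-up and $\tau_0$. There are no collisions, and $\limsup F\le7MAa$.

\emph{3) A family of initial poses.}
For the lower bound, fix any controller. Let $\kappa=1/(8C)$, and let $\eps$ be small enough that $a\le d/2$. Choose $n$ attaining the maximum in \eqref{weights}. Let $\psi_i$ be the distance from $0$ to $i$ for the weights $w_e=w_e(n,a)$. Then $\psi_0=0$, $\max_i\psi_i=a$, and
\begin{equation}\label{lip}
|\psi_i-\psi_j|\le\min\{w_e,a\}\qquad\text{for }e=(i,j).
\end{equation}
Fix a collection motion in $\X_d$. Let the anchor eventually follow the ray $x_0(t)=\lambda(t)g$ at speed $v_0$, where $g$ is the horizontal unit vector with $Jg=n$.

For $h\in\mathbb R$, let \emph{world} $h$ be obtained by rotating the initial pose of each robot $i$ by $h\psi_i$ about the vertical axis through the origin. For fixed odometry, its positions are $x_i^h=R(h\psi_i)x_i^0$.

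A \emph{record} consists of pairwise estimates, readings, and the odometry that the controller produces from them. Call $h$ \emph{consistent up to $T$} with a record if the following hold in world $h$. The collection motion lies in $\X_d$, and the pairwise estimates have errors below $C_0\eps$. On $[0,T]$, there is no collision, and all readings have errors below $\eps$. For a fixed record and finite $T$, this is an open condition on $h$.

\emph{4) Lower bound.}
We construct a record in stages, together with times $T_k$, numbers $h_k$ and nested compact intervals $I_k$. At stage $k$, the number $h_k$ is consistent up to $T_k$ and lies in the interior of $I_{k-1}$. In world $h_k$, we also have $F(T_l)>\kappa a$ for $1\le l\le k$. Start with $h_0=0$, $I_{-1}=[-1,1]$ and exact data on $[0,T_0]$.

Extend the record beyond $T_k$ by running the controller with the exact readings of world $h_k$. If this scenario has a collision or $\limsup F\ge\kappa a$, we are done. Otherwise, there is $T'>T_k$ after which $F<\kappa a$ and the anchor is on its ray. Choose $I_k\subset I_{k-1}$, with $h_k$ in its interior, so that every $h\in I_k$ is consistent up to $T'$ and has $F(T_l)>\kappa a$ for $1\le l\le k$.

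For a large time $T$, put $\eta=4\kappa/\lambda(T)$ and $h_{k+1}=h_k+\eta$. This number lies in the interior of $I_k$ when $T$ is large. Consider $t\in[T',T]$, and let $x$ denote the positions in world $h_k$. By \eqref{relative}, passing to world $h_{k+1}$ affects the reading on $e=(i,j)$ as if $x_i-x_j$ were changed by
\[
-\big(R(\eta(\psi_j-\psi_i))-I\big)x_j=sn+O(\eta).
\]
Here $s=\eta(\psi_i-\psi_j)\lambda(t)$, and the remainder is uniform in $t$ because $x_j-\lambda g$ is bounded. By \eqref{lip}, $|s|\le4\kappa\min\{w_e,a\}$.

The true sensitivity of $e$ is at most $\sigma_e(n)+2\kappa a$. By Lemma~\ref{sensor}, its exact reading changes by at most
\[
4C\kappa\,w_e\big(\sigma_e(n)+6\kappa a\big)+O(\eta)\le\eps/2+O(\eta).
\]
In the new world, $F\le5\kappa a+O(\eta)<d/2$ on $[T',T]$, so there is no collision. Thus $h_{k+1}$ is consistent up to $T$ when $T$ is large.

At time $T$, a robot with $\psi_i=a$ is displaced by $4\kappa a+O(\eta)$. Hence $F(T)>\kappa a$ in world $h_{k+1}$ for large $T$. Fix such a time $T_{k+1}=T\ge T_k+1$, and discard the record after it.

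If the construction never stops, take $h\in\bigcap_kI_k$. It is consistent with the whole record. By causality, the recorded odometry is the controller's response to the recorded data. We obtain one scenario with $F(T_k)>\kappa a$ for every $k\ge1$. Therefore $F^*\ge\kappa a$.
\end{proof}

Let $\nu$ be the maximum, over horizontal directions $n$ and robots $i$, of the least number of edges with $\sigma_e(n)=0$ on a path from $0$ to $i$. We say that $\rho$ \emph{has a blind direction} if $\nu\ge1$.

\begin{corollary}
Fix $\G$ and $\rho$, and let $\eps\to0$. If $\nu=0$, then $F^*=\Theta(\eps)$. If $\nu\ge1$, then $F^*=\Theta(\sqrt{\nu\eps})$, with implied constants that depend only on $d$ and $C_0$.
\end{corollary}
\begin{proof}
By definition, $W(a)\ge\nu\eps/a$. For each $n$, choose paths to all robots with at most $\nu$ blind edges each. Their other edges have sensitivity bounded away from zero in a neighborhood of $n$. By compactness of the circle, $W(a)\le\nu\eps/a+B_\rho\eps$ for some constant $B_\rho$. Thus $\sqrt{\nu\eps}\le a^*\le\sqrt{\nu\eps}+B_\rho\eps$. Now apply Theorem~\ref{formation} and \eqref{range}.
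\end{proof}

\begin{remark}
A straight chain of $N$ range edges has $\nu=N$, so its optimal error is $\Theta(\sqrt{N\eps})$. If a range edge is a bridge, every formation has $\nu\ge1$. In contrast, take a ring of range edges whose horizontal projections are pairwise linearly independent. At most one edge is blind to any direction, so $\nu=0$. This ring attains $\Theta(\eps)$, although it is not rigid once it has four robots.
\end{remark}

\subsection{Number of maneuvers}
If occasional large departures from the formation are allowed, weak connectivity becomes sufficient again.

\begin{theorem}\label{count}
Fix $\rho\in\X_d$ in the setting of Theorem~\ref{formation}.

(a) For small $\eps$, there are a collision-free controller and an estimator with localization error at most $B\eps$ for all $t\ge T_0$. After a start-up of bounded duration, the swarm stays in $\X_{d/2}$, and $F\le B\eps$ except during one maneuver of bounded duration per doubling of $L$.

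(b) Suppose $\rho$ has a blind direction. Let $A\ge1$, let $c=1/(16CA)$, and let $\eps$ be small. Consider any controller and estimator that, in every scenario, avoid collisions, eventually keep the swarm in $\X_{d/2}$, and have localization error at most $A\eps$ for $t\ge T_0$. Then there is a scenario in which, for every large $\ell$, we have $F(t)\ge c$ at some time with $\ell\le L(t)\le\ell/c$.
\end{theorem}
\begin{proof}
(a) Parts 1 and 2 of the preceding proof use only that $a$ is small and that $a\ge a^*$, so that $W(a)\le a$. Run that controller with a small constant $a$, independent of $\eps$. Then \eqref{inv2} gives $\beta\le4KN\eps/(a\ell_k)$ after update $k$. The claims follow from \eqref{position}, since the offsets vanish between maneuvers.

(b) Since $\nu\ge1$, there is a direction $n$ for which the set $S$ of robots not joined to the anchor by non-blind edges is nonempty. All edges of $\partial S$ are blind to $n$. Let the anchor eventually follow the ray with $Jg=n$, and supply exact data.

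Suppose $F<c$ whenever $\ell\le L\le\ell/c$. Rotate the initial poses in $S$ about the vertical axis by $4Ac\eps/\ell$, keeping the odometry fixed. Below, $o(1)$ refers to $\ell\to\infty$. On any fixed initial time interval, all data change by $o(1)$. Choose this interval so that afterwards the swarm is in $\X_{d/2}$ and the anchor is on its ray.

While $L\le\ell$, the link vectors change by at most $4Ac\eps+o(1)$. By Lemma~\ref{sensor}, the readings change by at most $\eps/4+o(1)$. While $\ell\le L\le\ell/c$, the link vectors in $\partial S$ change by $sn+o(1)$ with $|s|\le4A\eps$, and their sensitivities are at most $2c$. The readings then change by at most $\eps/2+16CA^2\eps^2+o(1)<\eps$.

The same data are thus admissible for both sets of initial poses until $L=\ell/c$. At that time, the two positions of a robot in $S$ differ by $4A\eps+o(1)$. For large $\ell$, this contradicts the assumed accuracy.
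\end{proof}

\section{Conclusion}
With exact odometry and delay-free communication, we have determined how far the noise guarantee of \cite{ze} extends beyond a bounded workspace. For arbitrary motions with bounded links and a small fixed clearance, accuracy proportional to the noise is possible exactly on locked graphs. For controlled formations, the solution of $W(a)=a$ gives the optimal steady-state error up to size-independent factors, once the noise is small. The lower bounds apply to centralized methods. The upper bounds rely on exact odometry and do not cover drift.

\appendices
\section{Discussion on Gaussian noise}
The failure of graphs that are not locked does not require adversarial noise. Suppose that each scalar component of each reading has an independent additive $\mathcal N(0,\varsigma^2)$ error. The estimator receives all odometry and all readings, including those of the collection stage.

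Use the two motions \eqref{pair} with $\delta=\kappa/\Lambda$. At most $B\Lambda$ readings are taken before $\lambda$ reaches $\Lambda$. The proof of Theorem~\ref{main} shows that their means differ by at most $B/\Lambda$ each. The Kullback--Leibler divergence between the two data distributions is therefore at most $B/(\varsigma^2\Lambda)$. By Pinsker's inequality, their total variation distance is at most $B/(\varsigma\sqrt\Lambda)$.

The final poses in the two motions are a fixed distance apart. The two-point testing bound \cite[Ch.~2]{tsybakov} now shows that, in one of them, every estimator has error at least $1/B$ with probability at least
\[
\frac12-\frac{B}{\varsigma\sqrt\Lambda}.
\]
The constants do not depend on $\varsigma$ or $\Lambda$. For any positive noise level, a sufficiently long trip thus forces an error of constant size with probability close to one half.

\begin{thebibliography}{99}
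\bibitem{ze} K.~Ze, W.~Wang, G.~Sun, J.~Yan, K.~Liu, and J.~L\"u, ``Integrated cooperative localization of heterogeneous measurement swarm: A unified adaptive method,'' arXiv:2603.04932, 2026.

\bibitem{aspnes} J.~Aspnes \emph{et al.}, ``A theory of network localization,'' \emph{IEEE Trans. Mobile Comput.}, vol.~5, no.~12, pp.~1663--1678, 2006.

\bibitem{zhao} S.~Zhao and D.~Zelazo, ``Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions,'' \emph{Automatica}, vol.~69, pp.~334--341, 2016.

\bibitem{nguyen} T.-M.~Nguyen, Z.~Qiu, T.~H.~Nguyen, M.~Cao, and L.~Xie, ``Persistently excited adaptive relative localization and time-varying formation of robot swarms,'' \emph{IEEE Trans. Robot.}, vol.~36, no.~2, pp.~553--560, 2020.

\bibitem{tang} Z.~Tang, R.~Cunha, T.~Hamel, and C.~Silvestre, ``Bearing-only formation control under persistence of excitation,'' arXiv:2009.00209, 2020.

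\bibitem{bouazza} T.~Bouazza, Z.~Tang, S.~Berkane, and T.~Hamel, ``Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation,'' arXiv:2609.19106, 2026.

\bibitem{cornejo} A.~Cornejo and R.~Nagpal, ``Long-lived distributed relative localization of robot swarms,'' arXiv:1312.1915, 2013.

\bibitem{de} Q.~De, A.~Zhuang, Y.~Zhang, Z.~Qian, and D.~Zou, ``A closed-form 4-DoF inter-robot pose estimator using bearing-only measurements,'' arXiv:2606.26616, 2026.

\bibitem{bagla} Y.~Bagla, ``Excitation-supervised closed-loop self-calibration and target seeking for an unknown-pose range-bearing relay,'' arXiv:2608.12528, 2026.

\bibitem{barooah} P.~Barooah and J.~P.~Hespanha, ``Error scaling laws for linear optimal estimation from relative measurements,'' arXiv:0904.2863, 2009.

\bibitem{gls} G.~Grasegger, J.~Legersk\'y, and J.~Schicho, ``Graphs with flexible labelings,'' arXiv:1708.05298, 2017.

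\bibitem{gl} G.~Grasegger and J.~Legersk\'y, ``Bracing frameworks consisting of parallelograms,'' arXiv:2008.11521, 2020.

\bibitem{cw} R.~Connelly and W.~J.~Whiteley, ``Global rigidity: The effect of coning,'' \emph{Discrete Comput. Geom.}, vol.~43, pp.~717--735, 2010.

\bibitem{chvatal} V.~Chv\'atal, ``Recognizing decomposable graphs,'' \emph{J. Graph Theory}, vol.~8, no.~1, pp.~51--53, 1984.

\bibitem{feldbaum} A.~A.~Feldbaum, ``Dual control theory. I,'' \emph{Autom. Remote Control}, vol.~21, 1960.

\bibitem{tsybakov} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation}. New York: Springer, 2009.
\end{thebibliography}

\end{document}
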